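# One Context Is Enough: Global Convergence of SCMO for Nonsmooth Convex Objectives over Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

SCMO (Cheung & Qiu, 2026) minimizes a functional of a probability measure from its values alone, by scoring one-particle replacements against $R$ random context clouds. Its existing analysis sends $R\to\infty$, whereas its benchmarks use $R\le4$. We prove that the unmodified update, applied on a box, converges globally for every fixed $R$, including $R=1$. The result covers mixture-convex objectives whose potentials are bounded and obey a uniform law of large numbers. They may be nonsmooth in the measure and discontinuous in the particles. The number of iterations does not depend on the number $N$ of particles.

We also prove two obstructions. A single rollout can fail on a smooth convex objective in the plane, at every temperature, even with $e^N$ contexts. Moreover, there are convex problems that one-context SCMO solves at polynomial cost, but on which every objective-only method restricted to small clouds needs superpolynomially many evaluations.

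## 1 Introduction

A law over trajectories or functions is often judged by a simulator that returns one number. This leads to the problem

$$
\inf_\mu G(\mu),
$$

where $\mu$ is a probability measure on a separable Hilbert space $\mathcal H$, and only values of $G$ at particle clouds are available.

Cheung & Qiu (2026) proposed SCMO for this problem. It estimates a Cole–Hopf feedback by trying $S$ candidate positions for each particle against $R$ randomly perturbed copies of the other particles. Their implementation theorem concerns one rollout and assumes a classical solution of a Master equation. Its sampling error vanishes as $R\to\infty$ at fixed $N$. For interacting objectives, they show that $R=1$ estimates the wrong feedback. Yet their benchmarks use at most four contexts and up to 256 particles. It remained open whether SCMO with few contexts minimizes interacting objectives at all.

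**Our Contributions.**

**(i) Global convergence with one context:** for every fixed $R$, repeated rollouts with suitable parameters reach the global optimum of a mixture-convex objective, up to an entropy term with weight $\alpha_0\varepsilon/2$. Here $\varepsilon$ is the Gibbs temperature and $\alpha_0$ is the ratio of execution variance to proposal variance. No differentiability or continuity is needed (Theorem 4.1).

**(ii) Nonsmooth mean-field Langevin dynamics:** the proof gives a guarantee for noisy subgradient descent on particles with no smoothness in the measure argument. The step size and running time are independent of $N$ (Proposition A.3).

**(iii) Failure of one rollout:** exponentially many contexts do not prevent SCMO from circling a suboptimal region of a squared maximum mean discrepancy (Theorem 4.3).

**(iv) Necessity of large clouds:** an efficient objective-only method may need far more particles than are required to represent the minimizer (Theorem 4.4).

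## 2 Related Work

**Closest precursors.** The algorithm is that of Cheung & Qiu (2026), and its $R=1$ case goes back to Qiu (2026). Li et al. (2026) study the exact feedback for optimization over points. These analyses rest on the Cole–Hopf feedback, which our proof does not try to approximate.

**Mean-field Langevin methods.** Nitanda et al. (2022) and Chizat (2022) proved exponential convergence for mixture-convex objectives. Finite-particle guarantees are due to Chen et al. (2022), Suzuki et al. (2023), Nitanda (2024) and Chewi et al. (2024), among others. They require a bounded second variation or a comparable smoothness condition. We know of no earlier guarantee of this kind for a nonsmooth black-box objective.

**Black-box optimization.** For Lipschitz objectives, one can instead optimize weights on a fixed net by a two-point method (Shamir, 2017). That is cheaper than our bound for SCMO, and we do not claim that SCMO has optimal cost. Kerger (2026) and Zhang et al. (2026) prove near-quadratic lower bounds for convex optimization with unrestricted queries. Our superpolynomial bound comes from restricting the size of the clouds.

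**Borrowed techniques.** Lemma A.1 combines Gaussian smoothing (Nesterov & Spokoiny, 2017) with the replace-one identity behind stability and generalization (Bousquet & Elisseeff, 2002). Lemma A.2 applies the conditional entropy argument of Chen et al. (2022) after a standard time average along a semigroup (Ethier & Kurtz, 1986). Proposition A.3 uses the splitting of Durmus et al. (2019) and the Moreau-envelope method of Davis & Drusvyatskiy (2019). Theorem 4.3 is modeled on the best-response cycles of Shapley (1964).

## 3 SCMO: finite-candidate update and objectives

### 3.1 Finite-candidate update

Let $Q$ be a trace-class covariance with eigenpairs $(q_j,e_j)$, $q_j>0$. Identify $x\in\mathbb R^K$ with $\sum_{j\le K}x_j\sqrt{q_j}\,e_j$, and absorb the proposal scale into the horizon $T$. For a cloud $\mathbf x=(x_1,\dots,x_N)$, write

$$
\mu^N_{\mathbf x}=\frac1N\sum_i\delta_{x_i},\qquad F(\mathbf x)=NG(\mu^N_{\mathbf x}).
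$$

Let $\mathbf x^{i\to y}$ be the cloud with $x_i$ replaced by $y$.

Put $h=T/M$ and $\tau_m=T-mh$ for $0\le m<M$. At a step with $\tau=\tau_m$, SCMO draws contexts and candidates

$$
\mathbf Y^r=\mathbf x+\sqrt\tau\,\mathbf Z^r,\qquad Y_{irs}=x_i+\sqrt\tau\,\xi_{irs},\qquad r\le R,\ s\le S.
$$

It then sets

$$
w_{irs}\propto e^{-F((\mathbf Y^r)^{i\to Y_{irs}})/\varepsilon},\qquad
\widehat b_i=\frac1{\sqrt\tau}\sum_{r,s}w_{irs}\xi_{irs},\qquad
x_i\leftarrow x_i+h\widehat b_i+\sqrt{\alpha_0h}\,\zeta_i. \tag{1}
$$

The weights are normalized jointly over $(r,s)$, and all $Z,\xi,\zeta$ are independent standard Gaussians. A *rollout* consists of the $M$ steps. The algorithm performs $L$ rollouts, using $LMNRS$ evaluations.

### 3.2 Objectives

A bounded objective does not confine diffusing particles. We therefore search in the box

$$
\mathcal X=\{x\in\mathcal H:|\langle x,e_j\rangle|\le\sqrt{q_j}\text{ for all }j\},
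$$

which can be enlarged by rescaling $Q$. Before $G$ is evaluated, each coordinate is folded into $[-1,1]$. One may use reflection, which changes nothing inside the box, or $t\mapsto\sin(\pi t/2)$, which preserves smoothness.

The objective is then periodic, and (1) defines a chain on $\mathbb T^N$, where $\mathbb T=(\mathbb R/4\mathbb Z)^K$. We write $H$ for relative entropy with respect to the uniform law and $P_\tau$ for convolution with $\mathcal N(0,\tau I)$.

**Assumption 3.1 (Mixture convexity).** The objective is finite and has the form

$$
G(\mu)=\sup_{\phi\in\Phi}\int\phi\,d\mu,
$$

where $\Phi$ is a countable family of Borel functions on $\mathbb T$, each of oscillation at most $1$. Moreover,

$$
\mathfrak e_N:=\sup\ \mathbb E\sup_{\phi\in\Phi}\Big|\frac1N\sum_{i=1}^N\big(\phi(Y_i)-\mathbb E\phi(Y_i)\big)\Big|\longrightarrow0,
$$

where the outer supremum is over independent $Y_1,\dots,Y_N$.

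After rescaling, this covers the following objectives.

- Convex Lipschitz functions of finitely many bounded measurable averages, with $\mathfrak e_N=O(N^{-1/2})$. On a box, these include tasks P1, P2, P4, P5, T3 and Push-T of Cheung & Qiu (2026).
- The maximum mean discrepancy (MMD) of a bounded continuous kernel, and its square, with the same rate.
- Every mixture-convex, $\mathcal W_1$-Lipschitz functional on $\mathcal P(\mathcal X)$, with $\mathfrak e_N=O(N^{-1/(K+2)})$. This includes unregularized Wasserstein barycenters.

In the first two cases the rate has no explicit dependence on $K$. The potentials $\phi$ need not be convex in space.

## 4 Convergence Analysis

### 4.1 Global convergence with a fixed number of contexts

**Theorem 4.1 (One context is enough).** Let Assumption 3.1 hold. Let $R,M\ge1$ and $\delta,T\in(0,1]$, and suppose that

$$
\lambda:=\alpha_0\varepsilon/2\in(0,1].
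$$

Let $\mathbf X$ be the cloud after $L$ rollouts from any initial cloud.

**(a) No regularity.** Put

$$
\Lambda=\frac{e^{1/\lambda}\log(eM)}{\lambda\delta^2T}.
$$

There is an absolute constant $C_0$ such that, if

$$
\varepsilon\ge C_0K\Lambda^3,\qquad S,L\ge\varepsilon^2,\qquad R\,\mathfrak e_N\le\frac1{C_0\Lambda^2},
$$

then every law $\nu$ on $\mathbb T$ satisfies

$$
\mathbb E\,G(\mu^N_{\mathbf Y})\le\sup_{\tau\le T}G(P_\tau\nu)+\lambda H(\nu)+\delta. \tag{2}
$$

Here $\mathbf Y=\mathbf X+\sqrt{\tau_m}\,\mathbf Z$ is a context cloud of $\mathbf X$, with $m$ chosen uniformly.

**(b) Any temperature and covariance ratio.** Suppose that every $\phi\in\Phi$ is $C^2$, with $|\nabla\phi|^2\le A$ and $\|D^2\phi\|_{\rm op}\le A$ for some $A\ge1$. There is $T_0=T_0(A,K,R,\varepsilon,\alpha_0,\delta)>0$ such that, if

$$
T\le T_0,\qquad S\ge(M/T)^2,\qquad L\ge T^{-2},\qquad R\,\mathfrak e_N\le(T/M)^2,
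$$

then

$$
\mathbb E\,G(\mu^N_{\mathbf X})\le\inf_\nu\{G(\nu)+\lambda H(\nu)\}+\delta. \tag{3}
$$

Part (a) uses a high Gibbs temperature and cold execution. Since $G$ is Lipschitz in total variation, the right side of (2) can be made arbitrarily close to the infimum of $G$ over absolutely continuous laws. Part (b) allows small $\varepsilon$ and matched covariance, provided the rollouts are short. There too, $G$ may be nonsmooth in the measure. In both parts, the conditions on $S$ and $L$ do not involve $N$.

The proof, in Appendix A, has three steps.

1. By convexity, a replacement score is at least the corresponding difference of a subgradient. Because a candidate has the same law as the context particle it replaces, the mean excess is at most $\mathfrak e_N$. The scores therefore reveal a subgradient, even at a kink of $G$.
2. Averaging the $N$-particle energy along a resampling semigroup changes it little. The averaged energy satisfies a log-Sobolev inequality with a small defect, uniformly in $N$.
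3. The Wasserstein Moreau envelope of the resulting free energy contracts over each rollout, up to a small error.

**Corollary 4.2 (Infinite-dimensional base space).** Let $\operatorname{Tr}Q\le1/4$, and let $G$ be mixture-convex and $1$-Lipschitz for $\mathcal W_1$ on $\mathcal P(\mathcal X)$. Given $\delta\le1/2$, choose $K$ with $\sum_{j>K}q_j\le\delta^2$. With reflection, $R=1$ and suitable parameters, SCMO returns a cloud satisfying

$$
\mathbb E\,G(\mu^N_{\mathbf X})\le\min_{\mathcal P(\mathcal X)}G+5\delta
$$

after $\exp\big(O(K^2\delta^{-1}\log(1/\delta))\big)$ evaluations.

### 4.2 Failure of one rollout

The next result is set in the plane without folding, as in the one-rollout analysis of Cheung & Qiu (2026).

**Theorem 4.3 (Exponentially many contexts can fail).** There is an absolute constant $n_0$ with the following property. For every $T>0$, there are a point $x_0\in\mathbb R^2$ and a smooth, compactly supported map $\Psi:\mathbb R^2\to\mathbb R^3$ such that, for

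$$
G(\mu)=\Big|\int\Psi\,d\mu\Big|^2,\qquad\min G=0,
$$

one rollout from $(x_0,\dots,x_0)$ ends with $G\ge1/25$ with probability at least $0.9$. This holds for all

$$
\varepsilon>0,\qquad\alpha_0\in[0,1],\qquad N,S\ge n_0,\qquad R,M\le\min\{S,e^N\}.
$$

This objective is a squared MMD to a Dirac mass, and the exact Cole–Hopf feedback solves it. Indeed, let $p_0$ be the probability that $x_0+\sqrt T Z$ lies outside the support of $\Psi$. The matched control value per particle is at most $\varepsilon\log(1/p_0)$. Theorem 4.1(b) also applies to a constant multiple of $G$, after reflection in a large box.

### 4.3 Necessity of large clouds

Take $K=1$, split $\mathbb T$ into $n$ equal arcs $I_1,\dots,I_n$, and let $\Sigma\subset\{1,\dots,n\}$ have $2k\ge2$ elements. Define

$$
G_\Sigma(\mu)=-\min_{J\subset\Sigma,\ |J|=k}\ \mu\Big(\bigcup_{j\in J}I_j\Big).
$$

Its minimum is $-1/2$, attained by a cloud of $2k$ particles.

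**Theorem 4.4 (Small clouds are superpolynomially worse).**

**(a)** There is an absolute constant $C$ such that SCMO with $R=1$ achieves $\mathbb E\,G_\Sigma(\mu^N_{\mathbf Y})\le-0.4$ for every $\Sigma$, using at most $n^C$ particles and evaluations.

**(b)** Consider any randomized algorithm that makes $q$ evaluations, and that queries and returns only measures with at most $N$ atoms. For some $\Sigma$, its output has a negative value with probability at most $(q+1)(4N/n)^k$.

For $k=\lfloor\sqrt n\rfloor$, clouds of $n/8$ particles therefore need $\Omega(2^{\sqrt n})$ evaluations. For smooth objectives, by contrast, the particle error of Langevin methods does not depend on the log-Sobolev constant (Nitanda, 2024).

## 5 Conclusion

SCMO can minimize an interacting objective without estimating the Cole–Hopf feedback. For mixture-convex objectives, one context suffices when the cloud is large and the rollouts are repeated. A single rollout can fail despite exponentially many contexts.

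The guarantee has limits. Its cost is exponential in $1/\lambda$, as is usual for Langevin methods with nonconvex potentials. Its parameter ranges are far from those of the reported experiments, and it excludes their nonconvex indicator bonuses. Convergence for repeated long rollouts at low temperature remains open.

## A Convergence analysis for a fixed number of contexts

Throughout, $C$ denotes an absolute constant that may change from line to line. With $a=h/\varepsilon$ and $\mathbf g=-\varepsilon\widehat{\mathbf b}$, the update (1) reads

$$
\mathbf X_{m+1}=\mathbf X_m-a\,\mathbf g_m+\sqrt{2\lambda a}\,\boldsymbol\zeta_m. \tag{4}
$$

Define

$$
U_\tau(\mathbf x)=NG(P_\tau\mu^N_{\mathbf x})=\sup_{\phi\in\Phi}\sum_iP_\tau\phi(x_i),\qquad U=\frac1M\sum_mU_{\tau_m}.
$$

Changing one particle changes each of $F$, $U_\tau$ and $U$ by at most $1$.

### A.1 Replacement scores give approximate subgradients

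In case (a) of Theorem 4.1, put

$$
A_\tau=1/\tau,\qquad\kappa=C(R\mathfrak e_N+K\varepsilon^{-2}),\qquad V=CK.
$$

In case (b), put $A_\tau=A$, $\kappa=C_*T$ and $V=C_*$. Here $C_*\ge K$ denotes a constant depending only on $A,K,R,\varepsilon$.

**Lemma A.1 (Replacement lemma).** Let $\tau=\tau_m$. The function $U_\tau$ is $\sqrt{NA_\tau}$-Lipschitz. For all $\mathbf x,\mathbf x'\in\mathbb R^{NK}$, the vector $\mathbf g$ computed at $\mathbf x$ satisfies

$$
U_\tau(\mathbf x')\ge U_\tau(\mathbf x)+\langle\mathbb E\mathbf g,\mathbf x'-\mathbf x\rangle-A_\tau|\mathbf x'-\mathbf x|^2-N\kappa, \tag{5}
$$

$$
\mathbb E|\mathbf g|^2\le NVA_\tau. \tag{6}
$$

*Proof.* We may assume that $\Phi$ is finite. The general case follows by exhausting $\Phi$ and using dominated convergence.

For a standard Gaussian $\xi$, Bessel's inequality gives $|\mathbb E[u(\xi)\xi]|^2\le\mathbb E u(\xi)^2$. Together with Gaussian integration by parts, this gives

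$$
|\nabla P_\tau\phi|^2\le A_\tau,\qquad\|D^2P_\tau\phi\|_{\rm op}\le A_\tau
$$

in case (a). In case (b) these bounds are inherited from $\phi$. The Lipschitz bound on $U_\tau$ follows.

*Step 1: expansion of the weights.* Let $\omega_r\propto e^{-F(\mathbf Y^r)/\varepsilon}$ sum to one, and put $p_{rs}=\omega_r/S$. These weights do not depend on the candidates. Define

$$
D_{ir}(y)=F((\mathbf Y^r)^{i\to y})-F(\mathbf Y^r)\in[-1,1],\qquad
u_{irs}=D_{ir}(Y_{irs})-\sum_{r',s'}p_{r's'}D_{ir'}(Y_{ir's'}).
$$

Then $w_{irs}\propto p_{rs}e^{-u_{irs}/\varepsilon}$ and $|u_{irs}|\le2$. Put $v_i=\sum_{r,s}p_{rs}u_{irs}^2$. The normalizing sum lies in $[1,1+e^{2/\varepsilon}v_i/\varepsilon^2]$, so Taylor's formula gives

$$
\sqrt\tau\,g_i=-\varepsilon\sum_{r,s}p_{rs}\xi_{irs}+\sum_{r,s}p_{rs}u_{irs}\xi_{irs}+\mathrm{Rem}_i, \tag{7}
$$

$$
|\mathrm{Rem}_i|\le\frac{e^{4/\varepsilon}}{\varepsilon}\sum_{r,s}p_{rs}(u_{irs}^2+v_i)|\xi_{irs}|.
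$$

The first term in (7) has mean zero and second moment at most $\varepsilon^2K/S$.

In case (a), $\varepsilon\ge1$, and the other two terms have second moments at most $4K$ and $CK/\varepsilon^2$. In case (b), use $|D_{ir}(Y_{irs})|\le\sqrt{A\tau}\,|\xi_{irs}-Z_i^r|$, Jensen's inequality and $p_{rs}\le1/S$. The two second moments are then at most $C_*\tau$ and $C_*\tau^2$. Since $S\ge\varepsilon^2$ in case (a) and $S\ge\tau^{-2}$ in case (b), this proves (6).

Given the contexts, the second term in (7) has mean

$$
\sum_r\omega_r\Big(1-\frac{\omega_r}S\Big)\mathbb E_\xi\big[D_{ir}(x_i+\sqrt\tau\xi)\,\xi\big]. \tag{8}
$$

*Step 2: comparison with a subgradient.* Let $\phi_r$ be the first element of $\Phi$ that attains $F(\mathbf Y^r)=\sum_j\phi_r(Y_j^r)$. Since $F$ is a supremum,

$$
B_{ir}(y):=D_{ir}(y)-\phi_r(y)+\phi_r(Y_i^r)\in[0,2].
$$

Replacing $Y_i^r$ by an independent copy preserves the law of $\mathbf Y^r$. Hence $\mathbb E D_{ir}(x_i+\sqrt\tau\xi)=0$, and

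$$
\sum_i\mathbb E B_{ir}(x_i+\sqrt\tau\xi)=\mathbb E\sum_i\big(\phi_r(Y_i^r)-P_\tau\phi_r(x_i)\big)\le N\mathfrak e_N. \tag{9}
$$

Put $g_i^\circ=\mathbb E\sum_r\omega_r\nabla P_\tau\phi_r(x_i)$. We have

$$
\mathbb E_\xi[D_{ir}\,\xi]=\sqrt\tau\,\nabla P_\tau\phi_r(x_i)+\mathbb E_\xi[B_{ir}\,\xi],\qquad
|\mathbb E_\xi[B_{ir}\,\xi]|^2\le2\,\mathbb E_\xi B_{ir},
$$

and $|\mathbb E_\xi[D_{ir}\,\xi]|\le1$. Therefore (7)–(9) give

$$
\tau|\mathbb E\mathbf g-\mathbf g^\circ|^2\le3\Big(2RN\mathfrak e_N+\frac N{S^2}+\sum_i\mathbb E|\mathrm{Rem}_i|^2\Big).
$$

In both cases this implies $|\mathbb E\mathbf g-\mathbf g^\circ|^2\le NA_\tau\kappa$.

*Step 3: the subgradient inequality.* Let

$$
\Delta_r=\sup_\phi\Big|\sum_i\big(\phi(Y_i^r)-P_\tau\phi(x_i)\big)\Big|.
$$

Then $\sum_iP_\tau\phi_r(x_i)\ge U_\tau(\mathbf x)-2\Delta_r$, and $\mathbb E\sum_r\omega_r\Delta_r\le RN\mathfrak e_N$. Start from $U_\tau(\mathbf x')\ge\sum_iP_\tau\phi_r(x_i')$, expand at $\mathbf x$, and average with the weights $\omega_r$. This yields

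$$
U_\tau(\mathbf x')\ge U_\tau(\mathbf x)+\langle\mathbf g^\circ,\mathbf x'-\mathbf x\rangle-\frac{A_\tau}2|\mathbf x'-\mathbf x|^2-2RN\mathfrak e_N.
$$

Step 2 and Young's inequality give (5). ∎

### A.2 An entropy inequality without smoothness

Fix $\nu$ with $H(\nu)<\infty$, and put

$$
\overline G=\frac1M\sum_mG(P_{\tau_m}\nu),\qquad\mathcal V=\overline G+\lambda H(\nu).
$$

Write $I(\sigma\mid\pi)=\int|\nabla\log(d\sigma/d\pi)|^2d\sigma$. We use two standard facts (Bakry et al., 2014, Chapter 5).

- If $\pi\propto e^{-\psi}$ on $\mathbb T$, then $H(\cdot\mid\pi)\le e^{\operatorname{osc}\psi}I(\cdot\mid\pi)$. This follows from the log-Sobolev inequality on the circle, tensorization and the Holley–Stroock lemma.
- If $\sigma_i$ is the conditional law of particle $i$ given the others under $\sigma$, then $H(\sigma)\le\sum_i\mathbb E_\sigma H(\sigma_i)$.

**Lemma A.2 (Defective log-Sobolev inequality).** Let $\beta\in(0,1]$ and $\mathfrak e_N\le\beta^2$. There is a smooth function $\widetilde U$ on $\mathbb T^N$, with $\widetilde U\le\sup U$ and $|\widetilde U-U|\le2N\beta$, such that

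$$
\mathcal F(\sigma):=\int\widetilde U\,d\sigma+\lambda H(\sigma)\le N(\mathcal V+4\beta)+\lambda e^{1/\lambda}I(\sigma\mid\pi)
$$

for every law $\sigma$, where $\pi\propto e^{-\widetilde U/\lambda}$.

*Proof.* Let $\mathcal S_t$ be the semigroup that replaces each particle, independently and at rate one, by a draw from $\nu$. Its generator is

$$
\mathcal Af(\mathbf x)=\sum_i\int\big(f(\mathbf x^{i\to y})-f(\mathbf x)\big)\nu(dy).
$$

At time $\beta$ the particles are independent, with laws $e^{-\beta}\delta_{x_i}+(1-e^{-\beta})\nu$. Jensen's inequality gives $U_\tau(\mathbf x)\le\mathbb E F(\mathbf x+\sqrt\tau\mathbf Z)$. The definition of $\mathfrak e_N$ and convexity therefore give

$$
\mathcal S_\beta U\le e^{-\beta}U+(1-e^{-\beta})N\overline G+N\mathfrak e_N.
$$

Let $U'$ be a mollification of $U$ with $|U'-U|\le N\beta^2/2$. It satisfies the same inequality with last term $2N\beta^2$. Define

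$$
\widetilde U=\frac1{e^\beta-1}\int_0^\beta e^t\mathcal S_tU'\,dt.
$$

This function is smooth and is an average of values of $U$. Its oscillation in any one particle is at most $1$. Since $|\mathcal S_tU'-U'|\le Nt$, we have $|\widetilde U-U|\le2N\beta$. Moreover,

$$
\widetilde U+\mathcal A\widetilde U=\frac{e^\beta\mathcal S_\beta U'-U'}{e^\beta-1}\le N(\overline G+4\beta). \tag{10}
$$

Fix the particles other than $i$, and put $\psi_i(y)=\widetilde U(\mathbf x^{i\to y})$. The log-Sobolev inequality and the Gibbs variational principle give

$$
\lambda e^{1/\lambda}I(\sigma_i\mid\pi_i)\ge\lambda H(\sigma_i\mid\pi_i)\ge\int\psi_i\,d(\sigma_i-\nu)+\lambda H(\sigma_i)-\lambda H(\nu).
$$

Average under $\sigma$ and sum over $i$:

$$
\lambda e^{1/\lambda}I(\sigma\mid\pi)\ge-\int\mathcal A\widetilde U\,d\sigma+\lambda H(\sigma)-N\lambda H(\nu).
$$

Now apply (10). ∎

### A.3 Descent over one rollout

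Let $\mathcal W$ be the quadratic Wasserstein distance between laws on $\mathbb T^N$. Suppose that $\rho'$ is obtained from $\rho$ by adding $\mathcal N(0,2tI)$ noise. The evolution variational inequality for heat flow on a compact manifold of nonnegative Ricci curvature (Daneri & Savaré, 2008) gives

$$
\mathcal W^2(\rho',\sigma)\le\mathcal W^2(\rho,\sigma)+2t\big(H(\sigma)-H(\rho')\big). \tag{11}
$$

**Proposition A.3 (Noisy subgradient descent on particles).** There are absolute constants $c,C>0$ with the following property. Suppose that a chain of the form (4) satisfies the conclusions of Lemma A.1 at every step, with $V\ge K$. Let

$$
\overline A\ge\max\Big\{1,\frac1M\sum_mA_{\tau_m}\Big\},\qquad
\eta=Ma,\qquad\Lambda=\frac{\overline Ae^{1/\lambda}}{\lambda\delta^2},\qquad\beta=\frac c\Lambda.
$$

If $\max\{\kappa,\mathfrak e_N,\eta V\overline A\}\le\beta^2$ and $L\eta\ge C\Lambda\log(K\Lambda)$, then after $L$ rollouts

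$$
\mathbb E\,U(\mathbf X)\le N(\mathcal V+\delta/2).
$$

With smooth potentials, $M=1$ and $\tau_0=0$, this includes ordinary noisy subgradient descent on $F$.

*Proof.* Take $\mathcal F$ from Lemma A.2, put $\theta=\delta/(8\overline A)$, and define

$$
\mathcal M(\rho)=\min_\sigma\Big\{\mathcal F(\sigma)+\frac1{2\theta}\mathcal W^2(\rho,\sigma)\Big\}.
$$

The minimum exists by compactness and lower semicontinuity. Let $\rho_0,\dots,\rho_M$ be the laws of the cloud during one rollout. Let $\sigma$ attain $\mathcal M(\rho_0)$, and put $d_m=\mathcal W(\rho_m,\sigma)$.

*Step 1: the distance $d_0$ controls the gap.* Push $\sigma$ forward by $\mathrm{id}+tv$, where $v$ is a smooth vector field. This changes the distance to $\rho_0$ by at most $|t|\|v\|_{L^2(\sigma)}$. Minimality gives

$$
\Big|\int\big(\langle\nabla\widetilde U,v\rangle-\lambda\operatorname{div}v\big)d\sigma\Big|\le\frac{d_0}\theta\|v\|_{L^2(\sigma)}.
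$$

By duality, $I(\sigma\mid\pi)\le d_0^2/(\lambda\theta)^2$. Lemma A.2 then yields

$$
\mathcal M(\rho_0)-N(\mathcal V+4\beta)\le\Gamma\,\frac{d_0^2}{4\theta},\qquad
\Gamma:=\frac{6e^{1/\lambda}}{\lambda\theta}=48\delta\Lambda. \tag{12}
$$

*Step 2: one update.* Couple $\mathbf X_m$ optimally with $\mathbf X'\sim\sigma$, choosing lifts to $\mathbb R^{NK}$ that realize their distance. Expand $\mathbb E|\mathbf X_m-a\mathbf g_m-\mathbf X'|^2$ using (5) and (6). Then apply (11) with $t=\lambda a$. We obtain

$$
\begin{aligned}
\frac{d_{m+1}^2-d_m^2}{2a}\le{}&\int U_{\tau_m}\,d(\sigma-\rho_m)+\lambda H(\sigma)-\lambda H(\rho_{m+1})\\
&+A_{\tau_m}d_m^2+N\kappa+\frac a2NVA_{\tau_m}.
\end{aligned}\tag{13}
$$

*Step 3: summation.* By (6) and $\eta\overline A\le1$, every $m$ satisfies

$$
\mathcal W(\rho_m,\rho_0)\le\eta\sqrt{NV\overline A}+\sqrt{2\lambda\eta NK}\le\Delta:=3\beta\sqrt{N/\overline A}.
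$$

Since $\beta\le\delta$, we have $\Delta^2/\theta\le72N\beta$.

Let $\overline\rho$ have the least entropy among $\rho_1,\dots,\rho_M$. Use the Lipschitz bounds on $U_{\tau_m}$, the bound $|\widetilde U-U|\le2N\beta$, and then the minimality of $\sigma$:

$$
\begin{aligned}
\frac1M\sum_m\Big(\int U_{\tau_m}\,d\rho_m+\lambda H(\rho_{m+1})\Big)
&\ge\mathcal F(\overline\rho)-8N\beta\\
&\ge\mathcal F(\sigma)+\frac{d_0^2-\Delta^2}{2\theta}-8N\beta.
\end{aligned}
$$

Also,

$$
\frac1M\sum_mA_{\tau_m}d_m^2\le2\overline A(d_0^2+\Delta^2)\le\frac{d_0^2+\Delta^2}{4\theta}.
$$

Sum (13), and use $\sigma$ as a competitor for $\mathcal M(\rho_M)$. This gives

$$
\mathcal M(\rho_M)-\mathcal M(\rho_0)\le\frac{d_M^2-d_0^2}{2\theta}\le\frac\eta\theta\Big(-\frac{d_0^2}{4\theta}+CN\beta\Big). \tag{14}
$$

*Step 4: iteration.* Let $E_\ell$ be the value of $\mathcal M/N-\mathcal V-4\beta$ after $\ell$ rollouts. By (12) and (14),

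$$
E_{\ell+1}\le\Big(1-\frac\eta{\theta\Gamma}\Big)E_\ell+\frac{C\eta\beta}\theta,\qquad\frac\eta{6\Lambda}\le\frac\eta{\theta\Gamma}\le1.
$$

The objective has oscillation at most $1$, and $\mathbb T^N$ has squared diameter $4NK$. Testing with the uniform law gives $E_0\le1+2K/\theta\le17K\Lambda$. Hence

$$
E_L\le17K\Lambda e^{-L\eta/(6\Lambda)}+C\Gamma\beta\le\delta/4
$$

for a suitable choice of the constants in the statement.

Finally, let $\rho$ be the law of $\mathbf X$, and let $\sigma$ attain $\mathcal M(\rho)$. Since $H\ge0$, Young's inequality gives

$$
\int U\,d\rho\le\int U\,d\sigma+\sqrt{N\overline A}\;\mathcal W(\rho,\sigma)\le\mathcal M(\rho)+2N\beta+\frac{N\delta}{16}.
$$

For $c$ small, the right side is at most $N(\mathcal V+\delta/2)$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* In both cases $\eta=T/\varepsilon$.

For (a), take $\overline A=\log(eM)/T$. Then

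$$
\eta V\overline A\le CK\Lambda/\varepsilon,\qquad L\eta\ge\varepsilon T\ge C_0K\Lambda^2.
$$

For $C_0$ large, all hypotheses of Proposition A.3 hold. Since $\mathbb E\,G(\mu^N_{\mathbf Y})\le\mathbb E\,U(\mathbf X)/N+\mathfrak e_N$, we obtain (2).

For (b), take $\overline A=A$, so that $\Lambda$ does not depend on $T$. The quantities $\kappa$, $\mathfrak e_N$ and $\eta V\overline A$ are $O(T)$, and $L\eta\ge1/(\varepsilon T)$. Proposition A.3 therefore applies for small $T$. The bound $|P_\tau\phi-\phi|\le AKT/2$ then gives (3). ∎

*Proof of Corollary 4.2.* Extend $G$ by infimal convolution to a convex function on signed measures of mass one that is $1$-Lipschitz in the Kantorovich–Rubinstein norm. By Hahn–Banach, $G$ has a supporting functional $\int\phi\,d\mu$ at every law, with $\phi$ a $1$-Lipschitz function. Take these functionals at a countable dense set of laws. Since $\operatorname{diam}\mathcal X\le1$, they have oscillation at most $1$.

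Split the $K$-dimensional box into $k^K$ cells of diameter at most $1/k$. This gives $\mathfrak e_N\le2/k+\sqrt{k^K/N}$, and hence $\mathfrak e_N\le CN^{-1/(K+2)}$.

Apply Theorem 4.1(a) with

$$
M=1,\qquad T=\delta^2,\qquad\lambda=\frac\delta{K\log(2/\delta)}.
$$

Obtain $\nu$ by projecting a minimizer onto its first $K$ coordinates and adding uniform noise on $[-\delta,\delta]^K$. Then $\lambda H(\nu)\le\delta$, and $G(P_\tau\nu)\le\min G+2\delta$ for $\tau\le T$. Passing from $\mathbf Y$ to $\mathbf X$ costs at most $\delta/2$.

It suffices to take $N=(C\Lambda^2)^{K+2}$, with $S$ and $L$ polynomial in $K\Lambda$. Since $\log\Lambda=O(K\delta^{-1}\log(1/\delta))$, the cost bound follows. ∎

## B Failure of one rollout

*Proof of Theorem 4.3.* By dilation, it suffices to treat one small value of $T\le1$. The notation in this section is independent of Appendix A. We choose $\eta$ first, then $\Theta$ and $\ell$, then $\iota$, and finally $T$ and $n_0$.

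*Step 1: the objective.* Identify $\mathbb R^2$ with $\mathbb C$, and put $u=e^{\mathrm i\pi/3}$ and $x_0=1/2$. Choose a smooth complex function $\chi$, supported in $[1/8,2]$, such that

$$
\chi=-u/2\ \text{ on }[1/4,7/8],\qquad\chi(1)=1,\qquad|\chi(t)|<1\ \text{ for }t\ne1.
$$

Let $f(y)=\chi(|y|)\,y/|y|$. Let $g$ be smooth and compactly supported, with $0\le g\le1/4$ and $g=1/4$ on $\{|y|\le\ell\}$, where $\ell\ge4$. Put $\Psi=(f,g)$.

Up to an additive constant, the score of position $y$ for particle $i$ in context $r$ is

$$
\varphi(y)=2\langle v_f,f(y)\rangle+2v_g\,g(y)+\frac{|\Psi(y)|^2}N,\qquad
(v_f,v_g)=\frac1N\sum_{j\ne i}\Psi(Y_j^r).
$$

Its oscillation is at most $6$. Put $C_f=4\operatorname{Lip}(f)$, and fix $\eta\le1/20$ with $C_f\eta\le1/20$.

Suppose that $|v_f|\ge1/4$, and let $y^*=-v_f/|v_f|$. Up to an error of at most $2/N$,

$$
\varphi(y)-\varphi(y^*)=2|v_f|\big(1-\langle y^*,f(y)\rangle\big)+2v_g\big(g(y)-\tfrac14\big).
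$$

For $|y|\le2$, the second term vanishes, and the first vanishes only at $y^*$. For $|y|\ge2$, the sum is at least $3/8$. By compactness, there are $\Delta,\rho\in(0,1)$, independent of $\ell$, such that for large $N$,

$$
\varphi(y)\ge\varphi(y')+\Delta\quad\text{whenever }|y-y^*|\ge\eta/4\text{ and }|y'-y^*|\le\rho. \tag{15}
$$

*Step 2: good particles.* Put $D=\min\{1/\varepsilon,\log S\}$. Call a step *early* if $\tau D\ge\Theta$, and *late* otherwise.

If $|x_i|\le3$, a candidate falls within $\rho$ of $y^*$ with probability $p\ge e^{-C_1/\tau}$, where $C_1$ depends only on $\rho$. Choose $\Theta\ge2C_1$ with $16e^{C_1-\Delta\Theta}\le\eta/4$. At early steps we then have $p\ge S^{-1/2}$. Set $\ell=4+20\sqrt{\Theta+1}$.

For a small $\iota\le1/5$, call particle $i$ *good* if the following three conditions hold.

1. Its cumulative execution noise never exceeds $\iota$ in norm.
2. In every step and context, $\frac1S\sum_se^{|\xi_{irs}|^2/16}\le2$.
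3. In every early step and context with $|x_i|\le3$ and $|v_f|\ge1/4$, at least $Sp/2$ of its candidates fall within $\rho$ of $y^*$.

The variable $e^{|\xi|^2/16}$ has mean $8/7$ and a finite sixth moment. Doob's inequality, the sixth-moment bound and Chernoff's inequality give

$$
\mathbb P(i\text{ is not good})\le2T/\iota^2+RM\big(CS^{-3}+e^{-\sqrt S/8}\big)\le\iota/20
$$

for small $T$ and large $n_0$, because $RM\le S^2$.

Also, $\mathbb P(|\mathbf Z^r|^2>16N)\le2^Ne^{-4N}$, and there are at most $e^{2N}$ contexts in the rollout. By Markov's inequality and a union bound, the following event has probability at least $0.9$: at most $\iota N$ particles are not good, and every context has $|\mathbf Z^r|^2\le16N$. We work on this event.

For a good particle in the situation of condition 3, the candidates are at average distance at most $8$ from $y^*$. By (15), their weighted mean within that context is at distance at most

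$$
\eta/4+16e^{-\Delta/\varepsilon}/p\le\eta/2 \tag{16}
$$

from $y^*$.

*Step 3: early steps.* Put $\gamma=h/\tau$ and $\widehat y_i=\sum_{r,s}w_{irs}Y_{irs}$. Define $z_i$ by $z_i=x_0$ initially and

$$
z_i\leftarrow(1-\gamma)z_i+\gamma\widehat y_i.
$$

The difference $x_i-z_i$ is the cumulative execution noise minus a convex combination of its earlier values. Hence $|x_i-z_i|\le2\iota$ for good particles.

We claim that before each early step there is a point $c$, within $C_f\eta$ of the annulus $\{1/2\le|y|\le4/5\}$, such that $|z_i-c|\le\eta$ for all good $i$. Initially, take $c=x_0$.

Assume the claim before a given early step. Let $\overline v$ be the average of $f(z_i)$ over the good particles, and put $\overline y=-\overline v/|\overline v|$. Since $f(c)=-uc/(2|c|)$,

$$
|\overline v|\ge\frac12-\frac1{80},\qquad\Big|\overline y-\frac{uc}{|c|}\Big|\le C_f\eta.
$$

For every particle and context, $|v_f-\overline v|\le C(\iota+\sqrt T+1/N)$. Choose $\iota$, $T$ and $n_0$ so that this forces $|v_f|\ge1/4$ and $|y^*-\overline y|\le\eta/2$.

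The point $\widehat y_i$ is a convex combination of the weighted means within the contexts. By (16), $|\widehat y_i-\overline y|\le\eta$ for every good particle. The updated $z_i$ are therefore within $\eta$ of

$$
c^+=(1-\gamma)c+\gamma\overline y.
$$

If the step is not the last one, then $\gamma\le1/2$. For $t\in[1/2,4/5]$,

$$
\tfrac12\le|(1-\gamma)t+\gamma u|\le\tfrac45.
$$

The lower bound follows by taking real parts. The upper bound follows from convexity in $\gamma$ and $(t^2+t+1)/4\le0.61$. Apply this to the radial projection of $c$ onto the annulus. It shows that $c^+$ is within $C_f\eta$ of the annulus, which proves the claim.

In particular, $|x_i|\le2$ for all good particles when the early steps end.

*Step 4: late steps.* Within one context, the weights have relative entropy at most $6D$ with respect to the uniform weights. By condition 2 and the Gibbs variational principle, the weighted mean of $|\xi|^2$ is at most $16(6D+\log2)$. Hence good particles satisfy

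$$
|\widehat b_i|\le10\sqrt{(D+1)/\tau}.
$$

Let $\tau_*$ be the remaining time at the first late step. Then $\tau_*D<\Theta$, and $\sum_{\rm late}h/\sqrt\tau\le2\sqrt{\tau_*}$. The late steps therefore move a good particle by at most $20\sqrt{\Theta+1}+2\iota$.

All good particles end in $\{|y|\le\ell\}$. Thus $\int g\,d\mu^N_{\mathbf X}\ge(1-\iota)/4\ge1/5$, and $G\ge1/25$. ∎

## C Necessity of large clouds

*Proof of Theorem 4.4.* (a) The objective satisfies Assumption 3.1 with potentials $-\mathbf 1_{\bigcup_{j\in J}I_j}$. Summing the standard deviations of the $2k$ arc frequencies gives $\mathfrak e_N\le\sqrt{2k/N}$.

Let $\nu$ be uniform on $\bigcup_{j\in\Sigma}I_j$, so that $H(\nu)\le\log n$. Adding $\sqrt\tau Z$ moves a uniform point out of its arc with probability at most $n\sqrt\tau/4$. Hence

$$
G_\Sigma(P_\tau\nu)\le-\frac12+\frac{n\sqrt\tau}8.
$$

Apply Theorem 4.1(a) with

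$$
R=M=1,\qquad T=\frac1{16n^2},\qquad\delta=\frac1{30},\qquad\lambda=\frac1{30\log n}.
$$

The right side of (2) is at most $-0.4$. Since $\Lambda\le n^C$, all parameters can be chosen polynomial in $n$ and independent of $\Sigma$.

(b) Choose $\Sigma$ uniformly, and fix the algorithm's random seed. A measure has a nonzero value only if it charges more than $k$ arcs of $\Sigma$. For a fixed measure with at most $N$ atoms, this has probability at most

$$
\binom{2k}k(N/n)^k\le(4N/n)^k.
$$

Consider the run in which every answer is zero. It determines $q$ queries and one output. Except with probability $(q+1)(4N/n)^k$, all these measures have value zero under $G_\Sigma$, and the true run coincides with this one. Averaging over the seed gives the claim for some $\Sigma$. ∎
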